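\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Autonomous differentiators of arbitrary order with an exactly assigned least upper bound of the settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the worst-case convergence time of fixed-time differentiators and observers with static output injection. Our contribution has four parts. First, for every order, we construct an exact differentiator whose settling time has the same least upper bound as a given scalar system with suitably bounded logarithmic derivatives. The supremum is over all initial errors and all signals with a known bound on the highest derivative. The gains must be separated by an explicit, large ratio. Second, we deduce that the least upper bound can be set equal to any number $T_c$ by a closed formula. With bounded measurement noise, the accuracy from time $T_c$ on has the optimal order. Third, for a family of first-order differentiators containing the uniform robust exact differentiator, we find the sharp gain threshold for this equality without perturbations, and a nearby sufficient threshold for perturbations below an explicit bound. Finally, for unperturbed observers of any order with exponents close to one, we show that it suffices for the underlying linear observer to have a simple, strictly dominant real pole.
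\end{abstract}

\end{frontmatter}

\section{Introduction}

A differentiator or an observer often has to deliver its estimate by a deadline, for example before a switched plant changes mode. As the initial estimation error is unknown, the deadline must be met for all initial errors. This is the fixed-time property~\cite{Andrieu2008,Polyakov2012}. Its scalar prototype is
\begin{equation}\label{eq:scalar}
\dot x=-(\alpha|x|^p+\beta|x|^q)^k\sign x,\qquad \alpha,\beta,p,q,k>0,\quad kp<1<kq .
\end{equation}
Aldana-L\'opez, G\'omez-Guti\'errez, Jim\'enez-Rodr\'iguez, S\'anchez-Torres and Defoort~\cite[Theorem~1]{Aldana2019} proved that the least upper bound of the settling time of~\eqref{eq:scalar} is
\begin{equation}\label{eq:gamma}
\gamma=\int_0^\infty\frac{\dd r}{(\alpha r^p+\beta r^q)^k}
=\frac{\Gamma\big(\frac{1-kp}{q-p}\big)\,\Gamma\big(\frac{kq-1}{q-p}\big)}{\alpha^k\,\Gamma(k)\,(q-p)}
\left(\frac{\alpha}{\beta}\right)^{\frac{1-kp}{q-p}} .
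\end{equation}
A gain $\gamma/T_c$ therefore makes the worst-case settling time equal to $T_c$. They proposed this result as a step toward differentiators, observers and controllers that work to a deadline.

Let $y$ be a signal with $|y^{(n)}|\le L$, where $n\ge2$, and let $\eta$ be the measurement noise. The standard autonomous differentiator of order $n-1$ is
\begin{equation}\label{eq:diff}
\dot z_i=z_{i+1}-\phi_i(w_0)\quad(1\le i<n),\qquad
\dot z_n=-\phi_n(w_0)-L\sign w_0,\qquad w_0=z_1-y-\eta .
\end{equation}
The term $L\sign w_0$ is displayed separately for convenience. The injections $\phi_i$ can depend on only one of the $n$ estimation errors. Hence the usual ways of forcing a Lyapunov function to follow~\eqref{eq:scalar}, such as rescaling the vector field by a function of the whole state, are not available.

Levant's differentiators~\cite{Levant1998,Levant2003} have the form~\eqref{eq:diff} and converge in finite time. A fixed-time version for $n=2$ is the uniform robust exact differentiator of~\cite{Cruz2011}. Still for $n=2$, Seeber et al.~\cite{Seeber2021} obtained upper and lower estimates of the worst-case time, and showed that their upper estimate can be made arbitrarily tight by tuning. For arbitrary $n$, fixed-time exact differentiators are given in~\cite{Angulo2013,Moreno2022}, and fixed-time observers in~\cite{Andrieu2008,Menard2017,Lopez2018}. In these works the worst-case time is either just shown to be finite or is estimated from above by a Lyapunov inequality. Exact or arbitrarily tight deadlines have been obtained in every order with time-varying gains~\cite{Holloway2019,Aldana2020,Aldana2021}. Those designs need a clock, and the deadline refers to the instant at which the clock was started. We know of no earlier autonomous design of the form~\eqref{eq:diff} whose least upper bound of the settling time has been determined in closed form.

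This paper shows that formula~\eqref{eq:gamma} can be carried to every order without loss. The injections are chosen so that the error system contains a copy of the scalar system on an invariant curve. The main task is to prove that no other initial error and no other signal can produce a larger worst case. The results are the following.
\begin{enumerate}
\item For every $n\ge2$ and every admissible scalar law $f$ (Definition~\ref{def:adm}), we give explicit injections for which the least upper bound of the settling time is $\int_0^\infty\dd r/f(r)$, under explicit inequalities on the gains and on $L$ (Theorem~\ref{th:main}).
\item Applied to~\eqref{eq:scalar} with $kp=1-1/n$, this yields, for all $n$, $L$ and $T_c$, an autonomous exact differentiator whose least upper bound is $T_c$. If $|\eta|\le\varepsilon$, its errors from time $T_c$ on have the optimal order in $\varepsilon$, uniformly in the initial error (Theorem~\ref{th:predef}).
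\item For $n=2$, $kp\ge1/2$ and $q-p\le1$, small gains suffice. If $L=0$, the least upper bound equals $T_c$ if and only if the single gain $c>1$ satisfies $c\ge2kq-1$. If $L>0$ is below an explicit bound, then $c\ge3kq-2$ is sufficient (Theorem~\ref{th:first}).
\item For any $n$, $L=0$ and exponents close to one, it is enough that the underlying linear observer have a simple, strictly dominant real pole (Theorem~\ref{th:obs}).
\end{enumerate}
The gain ratio that we prove sufficient in the first two items is very large. We do not claim that it is a practical tuning rule.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the construction, the main theorem and a discussion of the gains. Section~\ref{sec:app} treats first-order differentiators and observers. Section~\ref{sec:concl} concludes, and the Appendix contains two auxiliary results.

\section{Preliminaries and Definitions}\label{sec:prelim}

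Throughout, $y^{(n-1)}$ is locally absolutely continuous, $|y^{(n)}|\le L$ almost everywhere, and $\eta$ is measurable. The errors $e_i=z_i-y^{(i-1)}$ satisfy
\begin{equation}\label{eq:err}
\dot e_i=e_{i+1}-\phi_i(w_0)\quad(1\le i<n),\qquad \dot e_n=-\phi_n(w_0)-\Delta,\qquad w_0=e_1-\eta,
\end{equation}
where $\Delta=L\sign w_0+y^{(n)}$. Thus
\begin{equation}\label{eq:Delta}
|\Delta|\le2L,\qquad w_0\Delta\ge0 .
\end{equation}
As in Filippov's theory~\cite{Filippov1988}, the last injection may take, at $w_0=0$, any value in the convex hull of its limit values. Solutions are locally absolutely continuous and exist locally. All upper bounds below apply to every solution, and they imply that solutions extend to all $t\ge0$.

\begin{definition}(Worst-case settling time)
Let $\eta=0$. We denote by $T(e_0)$ the supremum of $\inf\{T\ge 0:e(t)=0\ \forall t\ge T\}$ over all signals as above and all solutions of~\eqref{eq:err} with $e(0)=e_0$. The \emph{least upper bound of the settling time} is
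\[
T^*=\sup_{e_0\in\mathbb R^n}T(e_0).
\]
\end{definition}

When the origin is Lyapunov stable and $T^*=T_c$, the number $T_c$ is called the \emph{strong predefined time}, as in~\cite{Aldana2019}.

\begin{definition}(Admissible law)\label{def:adm}
Let $f:\mathbb R\to\mathbb R$ be odd, and positive and $C^2$ on $(0,\infty)$. For $r\ne0$, put
\[
\omega(r)=\frac{f(r)}{r},\qquad \nu(r)=\frac{r\omega'(r)}{\omega(r)} .
\]
The law $f$ is \emph{admissible with constant} $M\ge2$ if, for all $r>0$,
\begin{equation}\label{eq:adm}
-1\le n\nu(r)\le M-1,\qquad n|r\nu'(r)|\le M^2 .
\end{equation}
\end{definition}

For an admissible law and $1\le i\le n+1$, define
\[
\psi_i(r)=r\,\omega(r)^{i-1},\qquad m_i(r)=1+(i-1)\nu(r),
\]
so that
\begin{equation}\label{eq:psi}
\psi_i'=m_i\,\omega^{i-1},\qquad\text{and}\qquad \psi_i'f=m_i\,\psi_{i+1}\quad(i\le n).
\end{equation}
For $i\le n$ we have $1/n\le m_i\le M$. Hence $\psi_1,\dots,\psi_n$, extended by $\psi_i(0)=0$, are odd increasing homeomorphisms of $\mathbb R$. In particular, so is $f=\psi_2$. Since $0\le m_{n+1}\le M$, the function $\psi_{n+1}$ is nondecreasing on $(0,\infty)$. We write
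\[
\zeta=\lim_{r\downarrow0}\psi_{n+1}(r)\ge0 .
\]

Finally, $\chi(t,r)$ denotes the solution of $\dot x=-f(x)$ with $x(0)=r\ge0$. It is unique in forward time, and its settling time is $\Theta(r)=\int_0^r\dd s/f(s)\in[0,\infty]$.

\begin{remark}\label{rem:law}
Given $T_c>0$, the predefined-time law of~\cite{Aldana2019} is
\begin{equation}\label{eq:law}
f(r)=\frac{\gamma}{T_c}\,(\alpha|r|^p+\beta|r|^q)^k\sign r ,
\end{equation}
with parameters as in~\eqref{eq:scalar}. By~\eqref{eq:gamma}, $\Theta(\infty)=T_c$. With $u=\beta|r|^{q-p}/\alpha$ one finds
\[
\nu=kp-1+k(q-p)\frac{u}{1+u},\qquad 0\le r\nu'\le\frac{k(q-p)^2}{4}.
\]
Thus~\eqref{eq:law} is admissible whenever $kp\ge1-1/n$, with
\[
M=\max\Big\{2,\ 1+n(kq-1),\ \tfrac12(q-p)\sqrt{nk}\Big\}.
\]
Moreover, $\zeta=(\alpha^k\gamma/T_c)^n$ if $kp=1-1/n$, and $\zeta=0$ if $kp>1-1/n$.
\end{remark}

\section{On the least upper bound for the settling time of a class of differentiators}\label{sec:main}

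\subsection{Least upper bound of the settling-time function of system~\eqref{eq:err}}

Choose gains $c_1=1$ and $c_2,\dots,c_n>0$, and put $c_{n+1}=0$ and $h_i=c_i\psi_i$. The proposed injections are
\begin{equation}\label{eq:phi}
\phi_i(r)=h_{i+1}(r)+h_i'(r)f(r)=\big(c_{i+1}+c_i\,m_i(r)\big)\,r\,\omega(r)^i,\qquad 1\le i\le n .
\end{equation}
They are those of a high-gain observer with error-dependent bandwidth $\omega$, except for the bounded factors $m_i$. These factors produce an exact solution.

\begin{lemma}\label{lem:lower}
For every admissible law, all gains and every $L\ge0$, the injections~\eqref{eq:phi} give $T^*\ge\Theta(\infty)$.
\end{lemma}
\begin{proof}
Take $y^{(n)}\equiv-L$, so that $\Delta=0$ while $e_1>0$. For $r>0$, the functions $e_i(t)=h_i(\chi(t,r))$ satisfy $e_1=\chi$ and $\dot e_i=-h_i'(\chi)f(\chi)=h_{i+1}(\chi)-\phi_i(\chi)$. They solve~\eqref{eq:err} and have settling time $\Theta(r)$. Let $r\to\infty$.
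\end{proof}

To state the converse, define
\[
w_i=h_i^{-1}(e_i)\quad(1\le i\le n),\qquad \|e\|_h=\max_{1\le i\le n}|w_i| .
\]
The function $\|\cdot\|_h$ is continuous, positive definite and radially unbounded. The curve used in Lemma~\ref{lem:lower} is $w_1=\dots=w_n$. Put
\begin{equation}\label{eq:const}
\lambda_i=\frac{c_{i+1}}{c_i}\quad(1\le i<n),\qquad \lambda_n=1,\qquad
H=21^{M-1},\qquad R=200\,n^2M^3H^4,\qquad K=R\lambda_1 .
\end{equation}

\begin{theorem}\label{th:main}
Let $n\ge2$, let $f$ be admissible with constant $M$, and let the injections be~\eqref{eq:phi}. Assume that
\begin{equation}\label{eq:gains}
\lambda_i\ge R\lambda_{i+1}\quad(1\le i<n),\qquad 0\le L\le c_n\zeta .
\end{equation}
If $|\eta|\le\varepsilon$ with $\varepsilon\ge0$, then every solution of~\eqref{eq:err} satisfies
\begin{equation}\label{eq:iss}
\|e(t)\|_h\le2\chi\big(t,K\|e(0)\|_h\big)+2K\varepsilon,\qquad t\ge0 .
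\end{equation}
In particular, without noise the origin is Lyapunov stable and
\[
T^*=\int_0^\infty\frac{\dd r}{f(r)} .
\]
\end{theorem}

The proof combines two facts. A function $V$ with a corner along the invariant curve satisfies the scalar inequality $\dot V\le-f(V)$, with no loss, in a cone around that curve. Away from the cone $V$ may increase, but the error stays in a shrinking tube, and in this tube $V$ can reach its comparison function only inside the cone.

\begin{proof}
It suffices to prove~\eqref{eq:iss} for $\varepsilon>0$, because the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. That case gives stability and $T(e_0)\le\Theta(K\|e_0\|_h)$, and Lemma~\ref{lem:lower} then gives $T^*=\Theta(\infty)$.

Let $\kappa_i=2^{i-n}$ and define
\[
d_i=w_i-w_{i+1}\quad(0\le i<n),\qquad V=|w_n|+\sum_{i=1}^{n-1}\kappa_i|d_i|,
\]
\[
v(t)=\chi\big(t,K\|e(0)\|_h\big)+K\varepsilon>0,\qquad \ell_i(t)=8^{i-n}v(t).
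\]
By~\eqref{eq:gains}, $\lambda_i\ge R^{n-i}$ and $K\ge R^n\ge 8^n$. Since $d_0=-\eta$, we have $|d_0|\le\varepsilon\le\ell_0$ at all times. At the initial time,
\begin{equation}\label{eq:init}
V(0)<v(0),\qquad |d_i(0)|\le\tfrac12\ell_i(0)\quad(1\le i<n).
\end{equation}
We will show that, for all $t$,
\begin{equation}\label{eq:tube}
|d_i(t)|\le\ell_i(t)\qquad(1\le i<n)
\end{equation}
and $V(t)\le v(t)$. As $\sum_{i<n}\ell_i\le v/7$, these inequalities imply $|w_i|\le8v/7$ for all $i$, and hence~\eqref{eq:iss}.

\medskip
\noindent\emph{Step 1: the inequality in the cone.}
We claim that, almost everywhere on any time interval on which $V>0$ and $\sum_{i=0}^{n-1}|d_i|\le V/7$,
\begin{equation}\label{eq:dV}
\dot V\le-f(V)\Big(1-\frac{K\varepsilon}{2V}\Big).
\end{equation}
On such an interval $w_0,\dots,w_n$ have a common sign, which we take positive by symmetry, and they lie in $[V/2,2V]$. In particular, $w_1,\dots,w_n$ and $V$ are locally absolutely continuous. By~\eqref{eq:err}, \eqref{eq:phi} and the mean value theorem,
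\begin{equation}\label{eq:w}
\begin{aligned}
\dot w_i&=-f(w_i)-a_id_i+b_i(w_i-w_0)\qquad(1\le i<n),\\
\dot w_n&=-f(w_n)+b_n(w_n-w_0)-\Delta/h_n'(w_n).
\end{aligned}
\end{equation}
Here $a_i=h_{i+1}'(\xi_i)/h_i'(w_i)$ and $b_i=\phi_i'(\xi_i')/h_i'(w_i)$ for some $\xi_i,\xi_i'\in[V/2,2V]$, and $\Delta\ge0$ by~\eqref{eq:Delta}. Note that
\begin{equation}\label{eq:dphi}
\phi_i'=\big[(c_{i+1}+c_im_i)\,m_{i+1}+c_i(i-1)\,r\nu'\big]\,\omega^i .
\end{equation}
Put $\Omega=\omega(V)$. By~\eqref{eq:adm}, \eqref{eq:psi} and Proposition~\ref{prop:incr}(i), on $[V/2,2V]$ we have
\[
\frac{c_i\Omega^{i-1}}{nH}\le h_i'\le MHc_i\Omega^{i-1},\qquad
|\phi_i'|\le3M^2Hc_i\lambda_i\Omega^i,\qquad f'\le MH\Omega .
\]
Consequently,
\[
a_i\ge\frac{\lambda_i\Omega}{nMH^2},\qquad |b_i|\le3nM^2H^2\lambda_i\Omega .
\]

Let $s_i\in\{-1,0,1\}$ be the sign of $d_i$ for $1\le i<n$, and set $s_0=0$ and $s_n=1$. Almost everywhere, $\dot V=\sum_{i=1}^ng_i\dot w_i$ with $g_i=\kappa_is_i-\kappa_{i-1}s_{i-1}$. These coefficients satisfy
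\[
|g_i|\le\tfrac32\kappa_i,\qquad g_n>0,\qquad g_id_i\ge\tfrac12\kappa_i|d_i|\quad(i<n),\qquad \sum_{i=1}^ng_if(w_i)\ge f(w_n),
\]
the last inequality because $f$ is increasing. Inserting~\eqref{eq:w} and using $|w_i-w_0|\le\sum_{j<i}|d_j|$, we obtain
\[
\dot V\le-f(w_n)-\frac{\Omega}{2nMH^2}\sum_{j=1}^{n-1}\kappa_j\lambda_j|d_j|
+\frac92\,nM^2H^2\Omega\sum_{j=0}^{n-1}|d_j|\sum_{i=j+1}^n\kappa_i\lambda_i .
\]
By~\eqref{eq:gains}, the innermost sum is at most $4\kappa_j\lambda_j/R$ for $j\ge1$, and at most $2\lambda_1$ for $j=0$. Since $R\ge72n^2M^3H^4$, the positive terms with $j\ge1$ take up at most half of the negative sum. Moreover, $\lambda_j/(4nMH^2)\ge MH$ for $j<n$, and $9nM^2H^2\lambda_1\le K/2$. Therefore
\[
\dot V\le-f(w_n)-MH\Omega\,(V-w_n)+\tfrac12K\varepsilon\Omega\le-f(V)+\tfrac12K\varepsilon\Omega,
\]
which is~\eqref{eq:dV}.

\medskip
\noindent\emph{Step 2: if~\eqref{eq:tube} holds on $[0,t_1]$, then $V\le v$ on $[0,t_1]$.}
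At times when $V>v$, we have $\sum_i|d_i|\le v/7<V/7$, so Step~1 applies, and also $x:=K\varepsilon/V<1$. Since $rf'/f=m_2\ge1/2$,
\[
f(V-K\varepsilon)\le(1-x)^{1/2}f(V)\le(1-x/2)f(V).
\]
Thus $\dot V\le-f(V-K\varepsilon)\le-f(v-K\varepsilon)=\dot v$ almost everywhere on $\{V>v\}$. Together with $V(0)<v(0)$, this proves the assertion.

\medskip
\noindent\emph{Step 3: the boundary of the tube is never reached.}
Suppose that $t_1>0$ is the first time at which equality holds in~\eqref{eq:tube}, say for the index $i$. By symmetry assume $d_i(t_1)>0$. We will follow the solution backward and find an earlier violation. Put
\[
\bar v=v(t_1),\quad \ell=\ell_i(t_1),\quad a=w_i(t_1),\quad b=w_{i+1}(t_1)=a-\ell,\quad X=\max\{|a|,|b|\},\quad\Omega=\omega(X).
\]
By Step~2, $\ell/2\le X\le8\bar v/7$.

Let $I\subset[b-10\ell,b+10\ell]$ be a closed interval of length $|I|\ge\ell/8$ that meets $[b,a]$, and let $X_I=\max_{r\in I}|r|$. Then $X_I\ge\ell/16$, so $X\le X_I+\ell\le17X_I$. Also $X_I\le X+10\ell\le21X$. By Proposition~\ref{prop:incr}, the increment $|h_j(I)|$ of $h_j$ over $I$ satisfies
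\begin{equation}\label{eq:incr}
\frac{c_j|I|\,\Omega^{j-1}}{nH}\le|h_j(I)|\le MHc_j|I|\,\Omega^{j-1}\qquad(1\le j\le n).
\end{equation}
The same proposition and $2X\le3\bar v$ give
\begin{equation}\label{eq:drift}
\psi_{j+1}(2X)\le3H\,8^{n-i}\ell\,\Omega^j\qquad(1\le j\le n).
\end{equation}

Consider the three inequalities
\begin{equation}\label{eq:box}
|w_i-a|\le\ell/4,\qquad|w_{i+1}-b|\le\ell/8,\qquad v\le9\bar v/8 .
\end{equation}
They are strict at $t_1$. They cannot all hold at $t=0$, since they imply $d_i\ge5\ell/8>\ell_i/2$, contrary to~\eqref{eq:init}. Hence there is $t_0\in(0,t_1)$ such that~\eqref{eq:box} holds on $[t_0,t_1]$ and one of the three is an equality at $t_0$.

On $[t_0,t_1]$ we have $|w_0-w_i|\le\ell_i/7\le\ell/4$. Thus $|w_0-a|\le\ell/2$, which gives $w_0\ge b+\ell/2$ and $|w_0|\le2X$. Apply~\eqref{eq:incr} to $I=[b+\ell/8,b+\ell/2]$ and use~\eqref{eq:drift}:
\begin{align*}
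\dot e_i&=h_{i+1}(w_{i+1})-h_{i+1}(w_0)-c_im_i(w_0)\psi_{i+1}(w_0)\\
&\le-\frac{3c_{i+1}\ell\,\Omega^i}{8nH}+3MHc_i8^{n-i}\ell\,\Omega^i
\le-\frac{c_{i+1}\ell\,\Omega^i}{4nH}.
\end{align*}
The last step uses $\lambda_i\ge R^{n-i}\ge24nMH^2\,8^{n-i}$. So $w_i$ decreases on $[t_0,t_1]$ and stays in $[a,a+\ell/4]$. By~\eqref{eq:incr},
\begin{equation}\label{eq:short}
t_1-t_0\le\frac{nMH^2}{\lambda_i\Omega}.
\end{equation}

This time is too short for $w_{i+1}$ to move by $\ell/8$. Indeed, on $[t_0,t_1]$,
\begin{equation}\label{eq:speed}
|\dot e_{i+1}|\le48MH\,c_{i+1}\lambda_{i+1}\ell\,\Omega^{i+1}.
\end{equation}
To see this for $i\le n-2$, note that $\ell_{i+1}\le9\ell$, so both $w_0$ and $w_{i+2}$ lie in $I=[b-10\ell,b+10\ell]$. Then $|\dot e_{i+1}|\le|h_{i+2}(I)|+Mc_{i+1}\psi_{i+2}(2X)$, and~\eqref{eq:speed} follows from~\eqref{eq:incr}, \eqref{eq:drift} and $8^{n-i}\le8\lambda_{i+1}$. For $i=n-1$, the inequality $L\le c_n\zeta\le c_n\psi_{n+1}(2X)$ gives $|\dot e_n|\le2Mc_n\psi_{n+1}(2X)$, and~\eqref{eq:drift} applies. Since $R>384n^2M^2H^4$, inequalities~\eqref{eq:short} and~\eqref{eq:speed} yield
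\[
|e_{i+1}(t_0)-e_{i+1}(t_1)|\le\frac{48nM^2H^3}{R}\,c_{i+1}\ell\,\Omega^i<\frac{c_{i+1}\ell\,\Omega^i}{8nH}.
\]
By~\eqref{eq:incr} for $I=[b-\ell/8,b]$ and $I=[b,b+\ell/8]$, we conclude that $|w_{i+1}(t_0)-b|<\ell/8$.

The time~\eqref{eq:short} is also too short for $v$ to move by $\bar v/8$. The ratio $9\bar v/(8X)$ lies in $[21^{-n},21^n]$, so $\omega(9\bar v/8)\le H\Omega$ by Proposition~\ref{prop:incr}(i). As $|\dot v|\le f(9\bar v/8)$,
\[
v(t_0)-\bar v\le\frac98\,\bar v\,\frac{nMH^3}{R}<\frac{\bar v}{8}.
\]

The equality at $t_0$ must therefore be $w_i(t_0)=a+\ell/4$. But then $d_i(t_0)>9\ell/8\ge\ell_i(t_0)$, which contradicts the choice of $t_1$. Hence~\eqref{eq:tube} holds at all times, and Step~2 completes the proof.
\end{proof}

\begin{remark}
Ordering the gains so that each error tracks a function of the next one is a known way to prove convergence. It underlies the recursive designs in~\cite{Levant2003,Andrieu2008}, the Lyapunov functions in~\cite{Cruz2019,Moreno2022}, and the closed-form gain conditions for Levant's differentiator in~\cite{Seeber2025}. What is added here is the exact invariant curve created by~\eqref{eq:phi}, together with the lossless inequality~\eqref{eq:dV}. Because of them, the scalar value of the settling time is attained at finite gains, and not only in the limit of infinite time-scale separation.
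\end{remark}

\subsection{A class of predefined-time differentiators}

We now apply Theorem~\ref{th:main} to the law~\eqref{eq:law}.

\begin{theorem}\label{th:predef}
Let $n\ge2$, $L\ge0$ and $T_c>0$. Let $f$ be given by~\eqref{eq:law}, with $kp=1-1/n$ if $L>0$ and $1-1/n\le kp<1$ if $L=0$. Take $M$ and $\zeta$ from Remark~\ref{rem:law}. Then gains satisfying~\eqref{eq:gains} exist, and for all such gains the differentiator~\eqref{eq:diff}, \eqref{eq:phi} has the following properties.
\begin{itemize}
\item[(i)] Without noise, the origin of~\eqref{eq:err} is Lyapunov stable and $T^*=T_c$.
\item[(ii)] If $|\eta|\le\varepsilon$, then for every initial error and all $t\ge T_c$,
\[
|z_i(t)-y^{(i-1)}(t)|\le c_i\psi_i(2K\varepsilon),\qquad1\le i\le n .
\]
For $kp=1-1/n$, the right-hand side is $O(\varepsilon^{(n-i+1)/n})$ as $\varepsilon\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\lambda_i=R^{n-i}$ for $i\ge2$. Then take $\lambda_1\ge R^{n-1}$ so large that $c_n\zeta=\lambda_1\cdots\lambda_{n-1}\zeta\ge L$. This is possible because $\zeta>0$ when $L>0$. Since $\Theta(\infty)=T_c$, we have $\chi(t,r)=0$ for all $r\ge0$ and $t\ge T_c$. Both assertions now follow from Theorem~\ref{th:main}. For the order in $\varepsilon$, note that $\psi_i(r)=O(r^{1-(i-1)/n})$ as $r\downarrow0$ when $kp=1-1/n$.
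\end{proof}

For $L>0$, the exponents in (ii) cannot be improved by any differentiator~\cite{Levant1998,Levant2003}. Since the system is autonomous, the theorem also applies from any later instant. After an isolated jump of the signal, for example, the noise-free estimates are exact again within time $T_c$, with no detection or reset.

\begin{example}\label{ex:sym}
Let $k=1$, $p=1-1/n$, $q=1+1/n$ and $\alpha\beta=\big(n\pi/(2T_c)\big)^2$. Then $\gamma=T_c$, $M=2$, $\zeta=\alpha^n$, and~\eqref{eq:phi} reads
\[
\phi_i(r)=\left(c_{i+1}+c_i+c_i\,\frac{i-1}{n}\,\frac{\beta|r|^{2/n}-\alpha}{\beta|r|^{2/n}+\alpha}\right)
\big(\alpha+\beta|r|^{2/n}\big)^i\,|r|^{1-i/n}\sign r .
\]
As $r\to0$, these injections behave like those of Levant's differentiator. Under~\eqref{eq:gains}, the least upper bound of the settling time is $n\pi/(2\sqrt{\alpha\beta})=T_c$.
\end{example}

\subsection{Gain condition analysis and comparison}

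A change of time scale can be used to adjust the worst-case time of a fixed-time differentiator. To assign that time exactly, however, one must first know it for some tuning. Theorem~\ref{th:predef} supplies this value. It is the same throughout the region~\eqref{eq:gains}, so it does not depend on the precise gains. It is approached by the polynomial signal and the initial errors of Lemma~\ref{lem:lower}.

All the estimates made in the proof affect only the size of the region~\eqref{eq:gains}. In Example~\ref{ex:sym}, the ratio $R=1600\cdot21^4n^2\approx3\cdot10^8n^2$ grows only quadratically with $n$, but its numerical factor is far too large for implementation. For $n=2$ and $L=0$, the next section shows that the true threshold on $\lambda_1$ in this example is $2$. It also shows that some condition on the gains is necessary.

\section{Application to first-order differentiators and observers with moderate gains}\label{sec:app}

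In this section there is no measurement noise.

\subsection{First-order predefined-time differentiators}

For $n=2$ and $c=c_2$, the injections~\eqref{eq:phi} become
\begin{equation}\label{eq:sta}
\phi_1=(1+c)f,\qquad\phi_2=c\,ff' .
\end{equation}
This is the generalized super-twisting structure used in~\cite{Cruz2011,Seeber2021}, to which~\eqref{eq:diff} adds the term $L\sign w_0$. The reduction to a linear equation in Step~1 below is known, as is the lower estimate given by its slow mode; see~\cite{Seeber2021}. We determine when that estimate is exact.

\begin{theorem}\label{th:first}
Let $n=2$ and $c>1$, and let $f$ be given by~\eqref{eq:law} with $kp\ge1/2$ and $q-p\le1$.
\begin{itemize}
\item[(i)] If $L=0$, then $T^*=T_c$ when $c\ge2kq-1$, and $T^*>T_c$ when $c<2kq-1$.
\item[(ii)] If $kp=1/2$, $c\ge3kq-2$ and $L\le(c-1)^2\zeta/16$, then $T^*=T_c$.
\end{itemize}
In all these cases the origin is Lyapunov stable.
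\end{theorem}

\begin{proof}
Put $\mu=c-1$, $\bar c=1+\mu/2$, $b=1-1/(kq)$ and $s=b/\mu$. Then $c\ge2kq-1$ is equivalent to $s\le(1-b)/2$, and $c\ge3kq-2$ is equivalent to $s\le(1-b)/3$. Lemma~\ref{lem:lower} gives $T^*\ge T_c$.

\medskip
\noindent\emph{Step 1: change of time.}
While $e\ne0$, the zeros of $e_1$ are transversal, so $f'(e_1(t))$ is locally integrable. Use the new time $\tau=\int_0^tf'(e_1)\,\dd t$, and write a prime for $\dd/\dd\tau$ on functions of time. The variable $Y=f(e_1)$ satisfies $Y'=e_2-2\bar cY$ and
\begin{equation}\label{eq:lin}
Y''+2\bar cY'+\kappa(\tau)Y=0,\qquad \dd t=G(|Y|)\,\dd\tau,\qquad G=(f^{-1})',
\end{equation}
where $\kappa=c+\Delta/(ff')(e_1)$. In case (i), $\kappa\equiv c$. In case (ii), $|ff'|=m_2|\psi_3|\ge\zeta/2$, and~\eqref{eq:Delta} gives $c\le\kappa\le c+\mu^2/4=\bar c^2$.

With $W=Y'+\bar cY$ we have $Y'=-\bar cY+W$ and $W'=-\bar cW+(\bar c^2-\kappa)Y$. Hence $P=|W|+\frac\mu2|Y|$ satisfies $P'\le-P$. As $P$ is a continuous, positive definite and radially unbounded function of $e$, the origin is stable and no solution leaves it.

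Extend $Y$ to all $\tau\in\mathbb R$ by setting $\kappa=c$ where it is not yet defined. Then $Y\to0$ as $\tau\to\infty$, and the settling time of the solution is at most $\int_0^\infty G(|Y|)\,\dd\tau$. If $L=0$, it equals this integral, because a nonzero solution of~\eqref{eq:lin} never reaches $Y=Y'=0$.

\medskip
\noindent\emph{Step 2: decomposition into levels.}
Up to a constant, $f^{1/(kq)}$ is the weighted geometric mean of $r$ and $(\alpha+\beta r^{q-p})^{1/(q-p)}$, with weights $p/q$ and $1-p/q$. Both functions are concave on $(0,\infty)$, since $q-p\le1$. So $f^{1/(kq)}$ is concave, and its derivative decreases from $+\infty$ to a positive limit. For $Y=f(r)>0$ we have $Y^bG(Y)=1/\big(kq\,(f^{1/(kq)})'(r)\big)$. Consequently, $G(Y)=Y^{-b}\,\mathfrak m\big((0,Y)\big)$ for a finite nonzero positive measure $\mathfrak m$ on $(0,\infty)$. By Tonelli's theorem, for any interval $\mathcal I$,
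\begin{equation}\label{eq:levels}
\int_{\mathcal I}G(|Y|)\,\dd\tau=\int\!\!\int_{\mathcal I\cap\{|Y|>a\}}|Y|^{-b}\,\dd\tau\;\mathfrak m(\dd a),\qquad
T_c=\int_0^\infty\frac{G(Y)}{Y}\,\dd Y=\int\frac{a^{-b}}{b}\,\mathfrak m(\dd a).
\end{equation}
Let $N=|Y|^{-b}/b$. To prove $T^*\le T_c$, it suffices to show that
\begin{equation}\label{eq:star}
\int_0^\tau|Y|^{-b}\le N(\tau)\qquad\text{for all }\tau\ge0 .
\end{equation}
Indeed, if $\{\tau\ge0:|Y|>a\}$ is nonempty, then~\eqref{eq:star} at its supremum bounds the inner integral in~\eqref{eq:levels}, for $\mathcal I=[0,\infty)$, by $a^{-b}/b$.

\medskip
\noindent\emph{Step 3: proof of~\eqref{eq:star}.}
Assume $c\ge2kq-1$ in case (i). The decay rate $\varrho=-Y'/Y$ satisfies $\varrho'=\varrho^2-2\bar c\varrho+\kappa$, so that
\begin{equation}\label{eq:ric}
N'=\varrho|Y|^{-b},\qquad(\varrho-1)(\varrho-c)\le\varrho'\le(\varrho-\bar c)^2 .
\end{equation}
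At a zero of $Y$, the rate jumps from $+\infty$ to $-\infty$. By~\eqref{eq:ric}, the inequality $\varrho\le\bar c$ persists forever once it holds. Thus $Y$ has at most one zero, and $\varrho>\bar c>1$ before it. Likewise, $\varrho\ge1$ persists until the next zero. Wherever $\varrho\ge1$ we have $N'\ge|Y|^{-b}$, which preserves~\eqref{eq:star}.

If $Y$ has no zero on $\mathbb R$, then $\varrho(0)\ge1$, since otherwise $\varrho$ would reach $-\infty$ at a finite negative time. In that case~\eqref{eq:star} holds. It remains to consider the interval that follows a zero and on which $\varrho<1$. Shift the zero to $\tau=0$ and scale $Y$ so that $Y'(0)=\mu$. We prove~\eqref{eq:star} on this interval with the lower limit of integration replaced by $-\infty$.

We use the notation of Proposition~\ref{prop:gamma}. The function $U=e^{\bar c\tau}Y$ satisfies $U''=(\bar c^2-\kappa)U$ with $\bar c^2-\kappa\ge0$, so $|U(\tau)|\ge\mu|\tau|$. Therefore $\int_{-\infty}^0|Y|^{-b}\le I_1$. In case (i) we have $Y=Y_0$, and this integral equals $I_0$. Put $I_*=I_0$ in case (i) and $I_*=I_1$ in case (ii). By Proposition~\ref{prop:gamma}, $I_*\le D(\tau)$ for all $\tau>0$.

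The decay rate of $Y_0$ is $\varrho_0(\tau)=1-\mu/(e^{\mu\tau}-1)$, which increases from $-\infty$ to $1$ on $(0,\infty)$. Define $F$ on $(-\infty,1)$ by
\[
F(\varrho_0(\tau))=b\,Y_0(\tau)^b\Big(I_*+\int_0^\tau Y_0^{-b}\Big).
\]
The inequality $I_*\le D(\tau)$ says that $0<F\le1$. Differentiating the definition gives
\[
(\varrho-1)(\varrho-c)\,\frac{\dd F}{\dd\varrho}=b(1-\varrho F)>0 .
\]
So $F$ is increasing, and~\eqref{eq:ric} implies $\big(NF(\varrho)\big)'\ge bN=|Y|^{-b}$ along $Y$ while $\varrho<1$. Moreover, $NF(\varrho)\to I_*$ as $\tau\downarrow0$. This is because, at equal decay rates, $Y_0/Y=Y_0'/Y'$, and this ratio tends to one. Hence
\[
\int_{-\infty}^\tau|Y|^{-b}\le N(\tau)F(\varrho(\tau))\le N(\tau),
\]
as required. This proves (ii) and the first half of (i).

\medskip
\noindent\emph{Step 4: necessity in (i).}
Let $L=0$ and $c<2kq-1$, and put
\[
J(a)=\int_{\{|Y_0|>a\}}|Y_0|^{-b}\,\dd\tau-\frac{a^{-b}}{b}.
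\]
For small $a$, the set $\{|Y_0|>a\}$ is $(-\infty,\tau_a)$ minus an interval that shrinks to $\{0\}$, where $Y_0(\tau_a)=a$ and $\tau_a\to\infty$. Hence $J(a)\to I_0-D_\infty$ as $a\downarrow0$, and this limit is positive by Proposition~\ref{prop:gamma}(i). Since also $J(a)\ge-a^{-b}/b$, the function $J$ is bounded below. By~\eqref{eq:levels}, for $\Lambda>0$,
\[
\int_{\mathbb R}G(\Lambda|Y_0|)\,\dd\tau-T_c=\Lambda^{-b}\int J(a/\Lambda)\,\mathfrak m(\dd a).
\]
Fatou's lemma shows that this is positive for large $\Lambda$. The solution $\Lambda Y_0$, started at a sufficiently negative $\tau$, then has settling time larger than $T_c$.
\end{proof}

\begin{example}
The uniform robust exact differentiator~\cite{Cruz2011} has injections $k_1\Phi$ and $k_2\Phi\Phi'$, with $\Phi(r)=(|r|^{1/2}+\beta|r|^{3/2})\sign r$ and $k_1,k_2>0$. Suppose that $\sigma^2-k_1\sigma+k_2$ has real roots $\sigma_1<\sigma_2$. These injections are~\eqref{eq:sta} with $f=\sigma_1\Phi$ and $c=\sigma_2/\sigma_1$. By Theorem~\ref{th:first}(i), the unperturbed error system satisfies
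\[
T^*=\frac{\pi}{\sigma_1\sqrt\beta}\qquad\text{if and only if}\qquad k_1^2\ge\tfrac92k_2 .
\]
\end{example}

\begin{example}
Given $L>0$ and $T_c>0$, take $c=9$ and
\[
f(r)=\Big(\frac{\sqrt L}{2}|r|^{1/2}+\frac{2\pi^2}{\sqrt L\,T_c^2}|r|^{3/2}\Big)\sign r .
\]
Then $\Theta(\infty)=T_c$ and $\zeta=L/4$, so Theorem~\ref{th:first}(ii) gives $T^*=T_c$ over all signals with $|\ddot y|\le L$. Near the origin, this differentiator behaves like the super-twisting algorithm with gains $5\sqrt L$ and $17L/8$.
\end{example}

\subsection{Arbitrary-order predefined-time observers}

Now let $L=0$. For $f(r)=r$, the injections~\eqref{eq:phi} give a linear error system $\dot e=A_0e$ with characteristic polynomial $(s+1)(s^{n-1}+c_2s^{n-2}+\dots+c_n)$. The vector $\mathbf c=(c_1,\dots,c_n)^\top$ satisfies $A_0\mathbf c=-\mathbf c$. Up to a change of time scale, every stable linear observer of the chain that has a real pole is of this form. Perturbing the exponents of a linear observer is a standard way to obtain fixed-time convergence~\cite{Menard2017,Lopez2018}. With~\eqref{eq:phi}, it also gives the exact worst-case time.

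\begin{theorem}\label{th:obs}
Let $L=0$, and suppose that all roots of $s^{n-1}+c_2s^{n-2}+\dots+c_n$ have real part less than $-1$. There is $\delta_0>0$, depending only on $\mathbf c$, such that if $f$ is given by~\eqref{eq:law} with
\[
\delta:=k(q-p)+\tfrac14k(q-p)^2\le\delta_0 ,
\]
then the origin of~\eqref{eq:err}, \eqref{eq:phi} is Lyapunov stable and $T^*=T_c$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:law}, $|\nu|+|r\nu'|\le\delta$. Assume $n\delta\le1/2$, so that $f$ is admissible and $\zeta=0$.

Decompose vectors as $E=\sigma\mathbf c+E^\perp$, where $E^\perp$ lies in the $A_0$-invariant complement of $\mathbf c$. By hypothesis, there are $g>0$ and a Euclidean norm $|\cdot|_*$ on that complement such that, along $\dot E=(A_0+I)E$, the coordinate $\sigma$ is constant and $\frac{\dd}{\dd t}|E^\perp|_*\le-g|E^\perp|_*$. Define the norm $\|E\|=|\sigma|+|E^\perp|_*$.

Let $v=\chi(t,v_0)$ with $v_0>0$, and put $E_i=e_i/\psi_i(v)$ for $0\le t<\Theta(v_0)$. By~\eqref{eq:psi},
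\[
\frac{\dot E}{\omega(v)}=(A_0+I)E+\rho(E,v),\qquad
\rho_i=(c_{i+1}+c_i)E_1-\frac{\phi_i(vE_1)}{\psi_{i+1}(v)}+(i-1)\nu(v)E_i .
\]
The remainder has three properties, uniformly in $v$.
\begin{itemize}
\item By~\eqref{eq:phi}, $\rho(\pm\mathbf c,v)=0$.
\item We have $\rho=O(\delta)$ on $\{\|E\|\le2\}$. Indeed, $m_i=1+O(\delta)$ and, with $u=\big|\ln|E_1|\big|$,
\[
|E_1|\,\big|(\omega(vE_1)/\omega(v))^i-1\big|\le n\delta\,|E_1|\,u\,e^{u/2}.
\]
\item By~\eqref{eq:dphi}, $\partial\rho/\partial E=O(\delta)$ where $1/2\le|E_1|\le2$.
\end{itemize}
Hence $\|\rho\|\le C\delta\min_\pm\|E\mp\mathbf c\|$ on $\{\|E\|\le2\}$, where $C$ depends only on $\mathbf c$. If $1\le\|E\|\le2$, the minimum is at most $\|E\|-1+2|E^\perp|_*$. So, when $2C\delta\le g$,
\[
\frac{\dd}{\dd t}\|E\|\le C\delta\,\omega(v)\,\big(\|E\|-1\big)\qquad\text{almost everywhere on }\{1\le\|E\|\le2\}.
\]
By Gronwall's inequality, $\|E(0)\|\le1$ implies $\|E(t)\|\le1$ on $[0,\Theta(v_0))$. In that case $|e_i(t)|\le C'\psi_i(\chi(t,v_0))$ for a constant $C'$, and $e(\Theta(v_0))=0$.

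If $e$ vanishes at some instant, this argument can be repeated on consecutive intervals of length $\Theta(v_0)$, for any $v_0>0$. It gives $|e_i|\le C'\psi_i(v_0)$ from then on, and so $e\equiv0$ from then on. Every initial error satisfies $\|E(0)\|\le1$ for large $v_0$, whence $T^*\le T_c$. For each fixed $v_0$, the same condition holds in a neighborhood of the origin, which gives stability. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{corollary}
Let $\dot x=Ax+Bu$, $y=Cx$ be an observable finite-dimensional linear system with known input, and let $T_c>0$. There is a continuous map $\Psi$ such that the error of the observer $\dot{\hat x}=A\hat x+Bu-\Psi(C\hat x-y)$ is Lyapunov stable and the least upper bound of its settling time is $T_c$.
\end{corollary}
\begin{proof}
Discard redundant outputs. By the dual of Brunovsk\'y's theorem~\cite{Brunovsky1970}, a linear output injection and linear changes of state and output coordinates turn the error system into decoupled chains of integrators, each with its first coordinate measured. Choose~\eqref{eq:law} with $kp>1-1/\dim x$, which makes the injections continuous. Use the injection $f$ on chains of length one, and Theorem~\ref{th:predef} or Theorem~\ref{th:obs} on the others. Each chain is stable and has least upper bound $T_c$, and so does their product.
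\end{proof}

\section{Conclusion}\label{sec:concl}

We constructed autonomous exact differentiators of every order, in the standard output-injection form, whose worst-case settling time is exactly that of a scalar system. The formula of~\cite{Aldana2019} therefore assigns the least upper bound of their settling time. Under the gain condition~\eqref{eq:gains}, the same deadline remains valid with measurement noise, with accuracy of optimal order. Moderate gains were shown to suffice for a family of first-order differentiators, where the unperturbed threshold is sharp, and for unperturbed observers with exponents close to one. For $n\ge3$ and $L>0$ we have only a very conservative sufficient condition on the gains, and finding the true threshold remains open.

\appendix
\section{Auxiliary Results}

\begin{proposition}\label{prop:incr}
Let $f$ be admissible with constant $M$.
\begin{itemize}
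\item[(i)] If $r,r'>0$ and $1/S\le r/r'\le S$, then $\omega(r)/\omega(r')\le S^{(M-1)/n}$. In particular, for $S\le21$ and $0\le j\le n$, the numbers $\omega(r)^j$ and $\omega(r')^j$ differ by a factor of at most $H=21^{M-1}$.
\item[(ii)] If $r<r'$, $X=\max\{|r|,|r'|\}$ and $1\le j\le n$, then
\[
\frac1n\,\omega(X)^{j-1}\le\frac{\psi_j(r')-\psi_j(r)}{r'-r}\le M\,\omega(X)^{j-1}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
For (i), integrate $|\dd\ln\omega/\dd\ln r|=|\nu|\le(M-1)/n$.

For (ii), suppose first that $0\le r<r'=X$ and put $u=r/r'$. Since $1/n\le m_j\le M$, we have $u^M\le\psi_j(r)/\psi_j(r')\le u^{1/n}$. Now use $1-u^M\le M(1-u)$ and $1-u^{1/n}\ge(1-u)/n$. The case $r<r'\le0$ follows by oddness. If $r<0<r'$, the numerator lies in $[\psi_j(X),2\psi_j(X)]$ and the denominator lies in $[X,2X]$. This suffices because $n,M\ge2$.
\end{proof}

\begin{proposition}\label{prop:gamma}
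Let $0<b<1$, $\mu>0$, $s=b/\mu$ and $Y_0(\tau)=e^{-\tau}(1-e^{-\mu\tau})$. Define
\[
I_0=\int_{-\infty}^0|Y_0|^{-b}\,\dd\tau,\qquad
I_1=\int_0^\infty\big(\mu\tau e^{(1+\mu/2)\tau}\big)^{-b}\,\dd\tau,\qquad
D(\tau)=\frac{Y_0(\tau)^{-b}}{b}-\int_0^\tau Y_0^{-b}.
\]
Then $D$ decreases on $(0,\infty)$ to a limit $D_\infty\in[-\infty,\infty)$, and
\begin{itemize}
\item[(i)] $I_0\le D_\infty$ if and only if $s\le(1-b)/2$;
\item[(ii)] $I_1\le D_\infty$ if $s\le(1-b)/3$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $D'=-\mu Y_0^{-b}/(e^{\mu\tau}-1)<0$, and $D'\sim-\mu e^{(b-\mu)\tau}$ as $\tau\to\infty$. If $s\ge1$, then $D_\infty=-\infty$ and both sides of the equivalence in (i) are false. So assume $s<1$.

In this case $Y_0^{-b}-e^{b\tau}\to0$, and the substitution $x=e^{-\mu\tau}$ gives
\[
D_\infty=\frac1b-\frac1\mu\int_0^1x^{-s-1}\big[(1-x)^{-b}-1\big]\,\dd x .
\]
Euler's Beta integral gives, for $a>0$,
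\[
\int_0^1x^{a-1}\big[(1-x)^{-b}-1\big]\,\dd x+\frac1a=\frac{\Gamma(a)\Gamma(1-b)}{\Gamma(a+1-b)} .
\]
By analytic continuation this also holds at $a=-s$. Evaluating $I_0$ as a Beta integral and $I_1$ as a Gamma integral, we obtain
\[
D_\infty=\frac{\Gamma(1-b)}{\mu}\,\frac{\Gamma(1-s)}{s\,\Gamma(1-b-s)},\qquad
I_0=\frac{\Gamma(1-b)}{\mu}\,\frac{\Gamma(b+s)}{\Gamma(1+s)},\qquad
I_1=\frac{\Gamma(1-b)}{\mu}\Big(s+\frac b2\Big)^{b-1}.
\]
By the reflection formula, $D_\infty/I_0=\sin(\pi(b+s))/\sin(\pi s)$. Since
\[
\sin(\pi(b+s))-\sin(\pi s)=2\cos\big(\pi(s+b/2)\big)\sin(\pi b/2)
\]
and $0<s+b/2<3/2$, this ratio is at least one exactly when $s+b/2\le1/2$. This proves (i).

For (ii), log-convexity of $\Gamma$ gives $\Gamma(x+b)/\Gamma(x)\ge x(x+b)^{b-1}$ for $x>0$. With $x=1-b-s$, it is thus enough to show that
\[
\Big(\frac{1-s}{s+b/2}\Big)^{1-b}\le\frac{1-b-s}{s}.
\]
By the weighted arithmetic--geometric mean inequality, the left-hand side is at most $b+(1-b)(1-s)/(s+b/2)$. This quantity is at most the right-hand side precisely when $4s^2+(1+b)s\le1-b$. For $s\le(1-b)/3$ we have $4s^2+(1+b)s\le(1-b)(7-b)/9$, which finishes the proof.
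\end{proof}

\end{document}
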